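\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{The effective sample size of a rare mode\\ in a switched dynamical system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system in $\R^d$ switches between observed i.i.d.\ modes. From one trajectory of length $T$, we want to predict the action of a mode of probability $p$ along a fresh trajectory. For linear contractions, Wang and Tyagi bound the risk by $d^2S/(Tp)$, where the dependence parameter $S$ can be of order $T^2$. We show that, with Gaussian noise and $T\ge d^2$, the minimax risk over their class is of order $d^3/(Tp)$. So $S$ can be replaced by $d$, and by nothing smaller. We then show that the effective sample size $Tp$ is special to linear contractions. If products of modes may have norm $1+\epsilon$, for any fixed $\epsilon>0$, the minimax risk becomes $d^3/(Tp^2)$. A lower bound of order $1/(Tp^2)$ also holds for non-linear contractions in $\R^3$. Both linear rates are exact up to constants, and least squares attains them up to logarithms under sub-gaussian noise.
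\end{abstract}

\tableofcontents

\section{Introduction}
In a switched system, a rarely used mode acts on states that were mostly produced by the other modes. How well it can be learned therefore depends on the whole system. We study this dependence in the model
\begin{equation}\label{eq:model}
X_{t+1}=f_{s(t+1)}(X_t)+\varepsilon_{t+1},\qquad t=0,\dots,T-1,\quad X_0=0,
\end{equation}
where the states $X_t\in\R^d$ and the i.i.d.\ modes $s(t)\in\{1,\dots,K\}$ are observed. The target is $f_1$, which is applied with probability $p$. Its estimate is judged on an independent trajectory of the same length.

\citet{WT} gave risk bounds for empirical risk minimization (ERM) in this model, with $Tp$ as the effective sample size. For linear modes of operator norm less than one, their Corollary~2 has the form $d^2S/(Tp)$, where $S$ is the squared norm of a dependency matrix. This gives no information near the boundary of the class, where $S$ reaches order $T^2$. Their experiments, however, show the rate $1/(Tp)$ even when one mode is a rotation. We ask what the correct replacement for $S$ is, and whether $Tp$ remains the effective sample size when the system has a long memory.

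\subsection{Contributions}
Let $\tau\le T$ be the time scale on which products of modes decay.
\begin{enumerate}
\item For linear contractions, the minimax risk is of order $d^3/(Tp)$, for any number of modes and any switching probabilities (Theorem~\ref{thm:contr}). For a given $\tau$, it is $\frac{d^2}{Tp}(1+\frac{d\tau}{T})$ up to logarithms (Theorem~\ref{thm:erm}).

\item If products of modes may exceed norm one by any fixed amount before decaying, the minimax risk is of order $\frac{d^2}{Tp}(1+\frac{d\tau}{Tp})$ (Theorem~\ref{thm:over}). At $\tau=T$ this is $d^3/(Tp^2)$.

\item The loss of a second factor $p$ already occurs under the assumptions of \citet{WT}, for a finite-dimensional convex class of non-linear contractions (Theorem~\ref{thm:nonlin}).

\item The first result rests on an inequality for i.i.d.\ products of contractions (Lemma~\ref{lem:dim}). In any fixed direction, the random controllability Gramian is at least $c/d$ times its mean with probability $1/2$. No mixing, and no lower bound on the mode probabilities, is needed.
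\end{enumerate}

\subsection{Related work}
\paragraph{Linear systems with one mode.}
\citet{SMTJR} analyzed least squares without mixing through a block small-ball condition. Our Section~\ref{sec:erm} is their argument, applied to new small-ball estimates. The closest work is that of \citet{TFS}, who study the risk on a fresh trajectory. They consider regression on covariates generated by a diagonalizable linear system of spectral radius at most one. With one trajectory, they obtain the worst-case rate $d^2/T$ per output coordinate, up to logarithms. The exponent $3$ for $K=1$ is thus due to them, as is its source, the poor conditioning of the Gram matrix of a random walk. For mixing systems, \citet{ZT} show that hypercontractivity confines the effect of dependence to a burn-in time. Under switching, the ratio of the fourth moment to the squared second moment is not bounded uniformly over the classes we consider.

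\paragraph{Switched linear systems.}
\citet{Sattar} give finite-sample guarantees for mean-square stable Markov jump systems. \citet{Shi} treat stable and marginally stable systems under arbitrary or restricted switching. Both bound the error in the matrices. Converting such a bound to prediction risk through the norm of the state covariance can cost a factor of order $\tau$. The difficulty is that this covariance may be dominated by mode sequences that hardly ever precede mode $1$ in the training data. We know of no earlier minimax result that accounts for this effect.

\section{Problem setup and main results}\label{sec:setup}
Write $p_j=\P(s(t)=j)>0$, $p=p_1$, $\mu=Tp$ and $\I=\{0\le t<T:s(t+1)=1\}$. The noise vectors are i.i.d.\ and independent of the modes. We consider two cases.
\begin{itemize}
\item \emph{Gaussian noise}: $\varepsilon_t\sim N(0,I_d)$.
\item \emph{Sub-gaussian noise}: $\varepsilon_t$ is centered with covariance $I_d$, and $\E e^{\langle v,\varepsilon_t\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.
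\end{itemize}
Here $\|\cdot\|$ is the Euclidean or the operator norm. Let $(\widetilde X_t)$ be a copy of the trajectory, independent of the data $\mathcal D_T$. The risk of an estimator $\widehat f$ is
\[
R(\widehat f)=\frac1T\sum_{t=0}^{T-1}\E\big[\|\widehat f(\widetilde X_t)-f_1(\widetilde X_t)\|^2\mid\mathcal D_T\big].
\]
Since the next mode is independent of the current state, this equals the conditional risk $R^{cond}_{T,1}$ of \citet{WT}. When the modes are linear, $f_j(x)=A_jx$, estimators are matrices $\widehat A$.

\subsection{Preliminaries}
\begin{definition}[Stability]
Let $\Lambda\ge1$ and $\tau\in\{2,3,\dots\}\cup\{\infty\}$, and put $\tau_T=\min\{\tau,T\}$. A linear system is $(\Lambda,\tau)$-stable if
\[
\|A_{j_l}\cdots A_{j_1}\|^2\le\Lambda(1-1/\tau)^l\qquad\text{for all }l\ge1\text{ and all }j_1,\dots,j_l.
\]
\end{definition}
For finite $\tau$ this is uniform exponential stability. The case $\Lambda=1$ says that $\|A_j\|^2\le1-1/\tau$ for every $j$.

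\begin{definition}[Minimax risk]
The minimax risk $\MM$ of a class of systems is the infimum of the numbers $x$ for which some estimator satisfies $\P(R\le x)\ge1/2$ for every system in the class, under Gaussian noise.
\end{definition}
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\Lambda$ and $\sigma$. Two remarks relate these definitions to the setting of \citet{WT}.
\begin{itemize}
\item Their drift condition is $\E[e^{\alpha\|X_{t+1}\|^2}\mid X_t=x]\le\rho e^{\alpha\|x\|^2}+B$. For Gaussian noise and $\alpha<1/2$,
\[
\E e^{\alpha\|z+\varepsilon_t\|^2}=(1-2\alpha)^{-d/2}e^{\alpha\|z\|^2/(1-2\alpha)}.
\]
So the condition forces linear modes to satisfy $\|A_j\|^2\le1-2\alpha$. Conversely, if $\|f_j(x)\|^2\le(1-1/\tau)\|x\|^2$ for all $j$ and $x$, it holds for every $\alpha<1/(2\tau)$ with a finite $B$. Their linear setting is therefore the case $\Lambda=1$, with $\tau$ of order $1/\alpha$.

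\item If all modes equal $(1-1/\tau)^{1/2}I$, the entries of the dependency matrix are bounded below in a band of width $\tau_T$. In that case $S\gtrsim\tau_T^2$.
\end{itemize}

\subsection{Main results}
\begin{theorem}[Linear contractions]\label{thm:contr}
Fix any $K\ge1$ and any switching probabilities. Suppose that $d\ge2$, $\mu\ge Cd$ and $T\ge d^2$. Over the linear systems with $\max_j\|A_j\|<1$, and also over those with $\max_j\|A_j\|\le1$,
\[
\MM\asymp\frac{d^3}{Tp}.
\]
The upper bound does not require $T\ge d^2$.
\end{theorem}

\begin{theorem}[Uniformly stable systems]\label{thm:over}
Let $\Lambda>1$, $d\ge2$, $p\le1/2$ and $\mu\ge Cd$. Over all $(\Lambda,\tau)$-stable systems with $p_1=p$,
\[
\MM\asymp\frac{d^2}{Tp}\Big(1+\frac{d\,\tau_T}{Tp}\Big).
\]
In particular, $\MM\asymp d^3/(Tp^2)$ when $\tau\ge T$. The lower bound uses three modes with known probabilities. The upper bound holds for all $K$, all $\Lambda\ge1$ and all $p\le1$.
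\end{theorem}

Both upper bounds hold with probability $1-e^{-d}$, for an estimator that knows neither $\tau$ nor the switching probabilities. Take $d$ fixed, $\tau=T$ and $p=T^{-1/2}$, so that mode $1$ is seen about $\sqrt T$ times. The risk then decays like $T^{-1/2}$ for contractions, while no estimator is uniformly consistent for $\Lambda=1.01$.

The next theorem covers contractions with a given margin, and ERM. An ERM is any minimizer of $\sum_{t\in\I}\|X_{t+1}-AX_t\|^2$ over a set of matrices that contains $A_1$. Ordinary least squares is the unconstrained minimizer.

\begin{theorem}[Stability margin and ERM]\label{thm:erm}
\leavevmode
\begin{enumerate}
\item[(i)] Under the conditions of Theorem~\ref{thm:contr}, the $(1,\tau)$-stable systems have $\MM\gtrsim\frac{d^2}{\mu}\big(1+\frac{d\tau_T}{T}\big)$.
\item[(ii)] Consider a $(\Lambda,\tau)$-stable system with sub-gaussian noise. Let $\delta\in(0,1/2]$, $L=\log(T/\delta)$ and $\mu\ge CdL$. Each of the following holds with probability at least $1-\delta$:
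\begin{align*}
R(\widehat A)&\lesssim\frac{d^2L^2}{\mu}\Big(1+\frac{d\tau_T}{\mu}\Big)&&\text{for every ERM};\\
R(\widehat A)&\lesssim\frac{d^3L^2}{\mu}&&\text{for every ERM, if }\Lambda=1;\\
R(\widehat A)&\lesssim\frac{d^2L^2}{\mu}\Big(L+\frac{d\tau_T}{T}\Big)&&\text{for ordinary least squares, if }\Lambda=1.
\end{align*}
\end{enumerate}
\end{theorem}

Thus contractions reach the rate $d^2/\mu$ of independent samples, up to logarithms, once $T$ exceeds the sum $d\tau+d/p$. For $\Lambda>1$ the threshold is the product $d\tau/p$. Part (ii) allows modes of norm one, so it covers the rotation in the experiments of \citet{WT}.

\begin{theorem}[Non-linear contractions]\label{thm:nonlin}
Let $d=3$, $2\le\tau\le T$, $p\le1/2$ and $\mu\ge3$. There is a finite-dimensional convex class $\mathcal F$ of $(1-1/\tau)^{1/2}$-Lipschitz maps fixing the origin such that, over the systems with three modes in $\mathcal F$ and $p_1=p$,
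\[
\MM\gtrsim\frac1{Tp}\Big(1+\frac{\tau}{Tp}\Big).
\]
The estimator may take values outside $\mathcal F$.
\end{theorem}

These systems satisfy all the assumptions of \citet{WT}. The drift condition was checked above, and the shifted class is convex with envelope $2\|x\|$. So Theorem~\ref{thm:contr} does not extend to their non-linear setting, even when every mode is a strict contraction.

Our results have three limitations. The bounds without logarithms use Gaussian noise and an estimator that we do not claim to be efficiently computable. For contractions with a given margin, the bounds in Theorem~\ref{thm:erm} differ by a factor of up to $L^3$, although Theorem~\ref{thm:contr} closes this gap when $\tau\gtrsim T$ and Theorem~\ref{thm:over} closes it when $p\gtrsim1$. Finally, we do not treat H\"older classes.

\section{Proof of Theorems \ref{thm:contr}--\ref{thm:nonlin}}\label{sec:main}
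We state four propositions and deduce the theorems from them. The first is proved in Section~\ref{sec:lower}.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $2\le\tau\le T$ and $\mu\ge d\ge2$.
\begin{enumerate}
\item[(a)] If $T\ge d^2$, then for any switching probabilities the $(1,\tau)$-stable systems have $\MM\gtrsim\frac{d^2}\mu(1+\frac{d\tau}T)$.
\item[(b)] If $p\le1/2$, then for suitable $p_2,p_3$ the $(\Lambda,\tau)$-stable systems with three modes have $\MM\gtrsim\frac{d^2}\mu(1+(\Lambda-1)\frac{d\tau}\mu)$, with an absolute constant.
\item[(c)] If $p\le1/2$ and $d=3$, there is a class $\mathcal F$ as in Theorem~\ref{thm:nonlin} with $\MM\gtrsim\frac1\mu(1+\frac\tau\mu)$.
\end{enumerate}
\end{proposition}

For the upper bounds, fix a $(\Lambda,\tau)$-stable system. Let $\Phi(t,u)=A_{s(t)}\cdots A_{s(u+1)}$, with $\Phi(t,t)=I$, and define
\[
\Sigma_t=\sum_{u=1}^t\Phi(t,u)\Phi(t,u)^\top,\qquad\Gamma_t=\E\Sigma_t,\qquad\Gamma=\Gamma_T.
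\]
The random Gramian $\Sigma_t$ is the covariance of $X_t$ given the modes. The matrices $\Gamma_t$ increase with $t$, so
\begin{equation}\label{eq:risk}
R(\widehat A)\le\|(\widehat A-A_1)\Gamma^{1/2}\|_F^2,\qquad I\preceq\Gamma\preceq\Lambda\tau_TI.
\end{equation}
For an integer $k$, the excitation that mode $1$ receives during $2k$ steps is measured by
\[
Q=\sum_{t=1}^{2k}\one\{s(t+1)=1\}\,\Sigma_t.
\]
The next proposition, proved in Section~\ref{sec:sb}, compares $Q$ with $\Gamma$.

\begin{proposition}[Small-ball bounds]\label{prop:sb}
Let $1/p\le k\le T$. There is $c_0=c_0(\Lambda)\in(0,1)$ such that
\begin{equation}\label{eq:sb}
\P\big(v^\top Qv\ge c_0\,kp\,v^\top Hv\big)\ge c_0\qquad\text{for all }v\in\R^d
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] $\Lambda=1$ and $H=\Gamma/(d+\tau_T/k)$.
\item[(b)] $\Lambda\ge1$ and $H=\Gamma/(1+\tau_T/(kp))$.
\item[(c)] $\Lambda=1$ and $H=(\E\Sigma_k^{-1})^{-1}$. Here $H\succeq I$ and $\tr(\Gamma H^{-1})\le d\tau_T/k+d\log^2(eT)$.
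\end{enumerate}
\end{proposition}

The last two propositions turn \eqref{eq:sb} into error bounds. They are proved in Sections~\ref{sec:mom} and~\ref{sec:erm}. In both, $C_1$ is a sufficiently large constant, $k=\lfloor T/(4m)\rfloor$, and we assume $\mu\ge8m$. Then $k\ge T/(8m)$ and $kp\ge1$.

\begin{proposition}[Estimation without logarithms]\label{prop:mom}
Let the noise be Gaussian, $\delta\in(0,1/2]$ and $m=\lceil C_1(d+\log(1/\delta))\rceil$. There is an estimator, depending only on $d,T,\delta,\Lambda$ and the data, with the following property. If $H\succ0$ satisfies \eqref{eq:sb}, then with probability at least $1-\delta$,
\[
\|(\widehat A-A_1)H^{1/2}\|_F^2\lesssim dm/\mu.
\]
\end{proposition}

\begin{proposition}[ERM]\label{prop:erm}
Let the noise be sub-gaussian and $m=\lceil C_1dL\rceil$. Suppose that $H\succeq I/(2T)$ satisfies \eqref{eq:sb}. With probability at least $1-\delta$, every ERM has $\|(\widehat A-A_1)H^{1/2}\|_F^2\lesssim d^2L/\mu$, and ordinary least squares has $R(\widehat A)\lesssim dL\tr(\Gamma H^{-1})/\mu$.
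\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:contr}--\ref{thm:nonlin}]
The stability classes grow with $\tau$. All lower bounds therefore follow from Proposition~\ref{prop:lower}, applied with $\tau_T$ in place of $\tau$, and with $\tau=T$ for Theorem~\ref{thm:contr}.

Take $\delta=e^{-d}$ in Proposition~\ref{prop:mom}, so that $m\asymp d$ and $k\asymp T/d$. In case (a) of Proposition~\ref{prop:sb} we have $\Gamma\preceq CdH$. In case (b) we have $\Gamma\preceq C(1+d\tau_T/\mu)H$. With \eqref{eq:risk}, these give the upper bounds in Theorems~\ref{thm:contr} and~\ref{thm:over}.

In Proposition~\ref{prop:erm} we have $k\asymp T/(dL)$, and all three choices of $H$ dominate $I/(2T)$. Cases (b), (a) and (c) give the three bounds of Theorem~\ref{thm:erm}(ii), in that order.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{sec:lower}
Each construction is a family of systems indexed by $\Theta\in\R^{n\times n}$. There are two groups of $n$ coordinates, an input $z(x)$ and an output $y(x)$, such that $y(f_1(x))=\Theta z(x)$. Nothing else in the system depends on $\Theta$. We use the Gaussian-prior argument for random-design regression \citep[see][]{Mourtada,TFS}, in a form that allows the design to depend on $\Theta$.

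\begin{lemma}\label{lem:bayes}
Suppose that $\varrho,\gamma,\lambda>0$ satisfy the following conditions.
\begin{enumerate}
\item[(L1)] Each estimator determines a statistic $\widehat\Theta$ such that $R\ge\gamma\|\widehat\Theta-\Theta\|_F^2$ whenever $\|\Theta\|\le\varrho$.
\item[(L2)] If $\|\Theta\|\le\varrho$, then with probability at least $0.9$ there is an orthogonal projection $P$ of rank at least $n/2$ with $\sum_{t\in\I}\|Pz(X_t)\|^2\le\lambda n$.
\end{enumerate}
Then the family $\{\|\Theta\|\le\varrho\}$ has $\MM\ge c\gamma n^2\min\{1/\lambda,\varrho^2/n\}$, where $c$ is absolute.
\end{lemma}

\begin{proof}
Give $\Theta$ independent $N(0,\kappa)$ entries, where $\kappa=\min\{1/(4\lambda),\varrho^2/(400n)\}$. Since $\E\|\Theta\|\le2\sqrt{n\kappa}$, we have $\P(\|\Theta\|>\varrho)\le0.1$.

Let $V=\sum_{t\in\I}z(X_t)z(X_t)^\top$, and let $\mathcal E$ be the event that at least $n/4$ eigenvalues of $V$ are at most $4\lambda$. On the event in (L2), the compression of $V$ to the range of $P$ has at most $n/4$ eigenvalues above $4\lambda$. By interlacing, $\mathcal E$ then occurs. Hence $\P(\mathcal E,\ \|\Theta\|\le\varrho)\ge0.8$.

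As a function of $\Theta$, the likelihood is proportional to $\exp(-\frac12\sum_{t\in\I}\|y(X_{t+1})-\Theta z(X_t)\|^2)$. Given the data, the rows of $\Theta$ are therefore independent Gaussian vectors with covariance $(V+\kappa^{-1}I)^{-1}$. On $\mathcal E$, which is determined by the data, this gives $\E[\|\widehat\Theta-\Theta\|_F^2\mid\mathcal D_T]\ge n^2\kappa/8$. By Lemma~\ref{lem:cw}, the posterior probability that $\|\widehat\Theta-\Theta\|_F^2<cn^2\kappa$ is then at most $0.1$. So with probability at least $0.7$, both $\|\Theta\|\le\varrho$ and $R\ge c\gamma n^2\kappa$ hold. The second event thus has probability greater than $1/2$ for some fixed $\Theta$ with $\|\Theta\|\le\varrho$.
\end{proof}

Put $r=(1-1/\tau)^{1/2}$ and $g_t=\sum_{j<t}(1-2/\tau)^j$. Then $r^2\ge1/2$ and $g_t\ge\frac12\min\{t,\tau/4\}$. In all three cases $T\ge4$, so
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^{T-1}g_{t-1}\ge\frac{\tau}{32}.
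\end{equation}
In (a) and (b) we take $n=\lfloor d/2\rfloor$ and write $X_t=(U_t,W_t)\in\R^n\times\R^n$. If $d$ is odd, we add a zero row and column to each matrix. The extra coordinate is independent noise and affects none of the inequalities below.

\subsection{Linear contractions}
Let $\varrho^2=\min\{1/4,1/(p\tau)\}$ and
\[
A_1(u,w)=\big(\sqrt{r^2-\varrho^2}\,u,\ \Theta u\big),\qquad A_j(u,w)=(ru,0)\quad(j\ne1).
\]
For $\|\Theta\|\le\varrho$, all modes have norm at most $r$. The input is $u$ and the output is $w$.

\textit{Condition (L1).} We have $\E U_tU_t^\top=\gamma_tI$, where $\gamma_t=\sum_{j<t}(r^2-p\varrho^2)^j\in[g_t,\tau]$. For $t\ge1$ and any row $(v,v')$ of $\widehat A-A_1$,
\begin{align*}
\E\big(\langle v,U_t\rangle+\langle v',W_t\rangle\big)^2
&=\E\big(\langle v,U_t\rangle+\one\{s(t)=1\}\langle v',\Theta U_{t-1}\rangle\big)^2+\|v'\|^2\\
&\ge\tfrac12\gamma_t\|v\|^2-p\varrho^2\tau\|v'\|^2+\|v'\|^2\ \ge\ \tfrac12g_t\|v\|^2.
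\end{align*}
By \eqref{eq:avg}, (L1) holds with $\gamma=\tau/64$ when $\widehat\Theta$ is the lower left block of $\widehat A$.

\textit{Condition (L2).} Let $\ell=\lceil2T/n\rceil$. Let $P$ project onto the orthogonal complement of the vectors $U_{t'}$, where $t'$ runs over the positive multiples of $\ell$ below $T$. There are at most $n/2$ of these. If $t'\ge0$ is the last multiple of $\ell$ with $t'\le t$, then $U_t$ is a scalar multiple of $U_{t'}$ plus a noise term. That term is independent of $s(t+1)$ and has mean square at most $n\min\{\ell,\tau\}$. Markov's inequality gives (L2) with $\lambda=10\mu\min\{\ell,\tau\}$.

Finally, $1/\lambda\asymp\mu^{-1}(1/\tau+d/T)$. The last expression is at most $2/d$ because $\mu\ge d$. It is at most $2/(dp\tau)$ because $T\ge\max\{d^2,\tau\}$. So $1/\lambda\lesssim\varrho^2/n$, and Lemma~\ref{lem:bayes} gives $\MM\gtrsim\tau d^2/\lambda$. This proves (a).

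\subsection{Uniformly stable systems}
Here $U_t$ accumulates noise, and a rare third mode copies it into the input of mode $1$. The copies can dominate the risk, but the training data contain too few of them to span the input space.

Let $\eta=\sqrt{\Lambda-1}$, $\varrho=1/2$, $p_3=q=n/(80\mu)$ and $p_2=1-p-q$. Define
\[
A_1(u,w)=(ru,\Theta w),\qquad A_2(u,w)=(ru,0),\qquad A_3(u,w)=(ru,\eta ru).
\]
A product of $l$ modes sends $(u,w)$ to $(r^lu,w')$, where $w'$ is $\Theta^lw$, or $0$, or $\eta r^{l-j}\Theta^ju$ for some $j<l$. If $\|\Theta\|\le\varrho$, its squared norm is at most $\Lambda r^{2l}$. So the system is $(\Lambda,\tau)$-stable. The input and the output are both $w$.

\textit{Condition (L1).} The measure
\[
\pi(\cdot)=\frac1T\sum_{t=1}^{T-1}\P\big(X_t\in\cdot\,,\ s(t)\ne1\big)
\]
does not depend on $\Theta$, and it is dominated by the measure that defines $R$. Since $\E U_tU_t^\top\succeq g_tI$,
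\[
\int ww^\top d\pi\succeq\frac1T\sum_{t=1}^{T-1}\big(1-p+q\eta^2r^2g_{t-1}\big)I\succeq c(1+\eta^2q\tau)I.
\]
Let $\widehat\Theta w$ be the orthogonal projection in $L^2(\pi)$ of $y(\widehat f)$ onto the linear functions of $w$. (If $y(\widehat f)\notin L^2(\pi)$, the risk is infinite.) Then $R\ge\int\|(\widehat\Theta-\Theta)w\|^2d\pi$, which is (L1) with $\gamma=c(1+\eta^2q\tau)$.

\textit{Condition (L2).} Call $t$ exposed if the last mode other than $1$ among $s(1),\dots,s(t)$ exists and equals $3$. This has probability at most $q/(1-p)\le2q$. The expected number of exposed $t\in\I$ is at most $2q\mu=n/40$, so with probability at least $0.95$ there are at most $n/2$ of them. Let $P$ project onto the orthogonal complement of the corresponding vectors $W_t$.

If $t$ is not exposed, then $\E[\|W_t\|^2\mid\text{modes}]\le n/(1-\varrho^2)\le2n$. So with probability at least $0.95$, the sum of $\|W_t\|^2$ over the other $t\in\I$ is at most $40\mu n$. Thus (L2) holds with $\lambda=40\mu$. As $\mu\ge d$, Lemma~\ref{lem:bayes} proves (b).

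\subsection{Non-linear contractions}
A non-linear contraction can move the accumulated noise to another coordinate and then move it back. On $\R^3$, with coordinates $(u,w,y)$, let
\[
f_1=(ru,0,\Theta w),\qquad f_2=\big(r\sqrt{u^2+w^2},0,0\big),\qquad f_3=\big(0,r\sqrt{u^2+w^2},0\big).
\]
Let $\mathcal F$ be the convex hull of $f_2$, $f_3$ and the linear maps of norm at most $r$. Its elements are $r$-Lipschitz and fix the origin. Take $n=1$, $\varrho=1/2$ and $p_3=q=1/(80\mu)$. The input is $w$ and the output is $y$.

The second moments $m_t=\E(U_t^2+W_t^2)$ satisfy $m_{t+1}=r^2(m_t-p\E W_t^2)+2$. Hence $m_t\le2\tau$ and $p\E W_t^2\le p(1+2q\tau)\le1$. It follows that $m_{t+1}\ge r^2m_t+1$, so $m_t\ge g_t$. The measure $\pi$, defined as above, is again free of $\Theta$, and
\[
\int w^2d\pi=\frac1T\sum_{t=1}^{T-1}(1-p+qr^2m_{t-1})\ge c(1+q\tau).
\]
The same projection gives (L1) with $\gamma=c(1+q\tau)$. Condition (L2) holds with $\lambda=40\mu$ by the previous argument, where $t$ is now exposed if $s(t)=3$. Lemma~\ref{lem:bayes} proves (c).

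\section{Proof of Proposition \ref{prop:sb}}\label{sec:sb}
Let $M,M_1,M_2,\dots$ be independent copies of $A_{s(1)}$. Put $\Psi_j=M_1\cdots M_j$ and $G_j=\Psi_j\Psi_j^\top$, with $\Psi_0=I$. Then $\Sigma_k$ has the law of $\sum_{j<k}G_j$, and $\Gamma_{T+j}=\Gamma_j+\E\Psi_j\Gamma\Psi_j^\top$. If $\Lambda=1$, then $G_j\preceq I$ for all $j$, and consequently
\begin{equation}\label{eq:lyap}
\E\Psi_j\Gamma\Psi_j^\top\succeq\Gamma-jI,\qquad\E M\Gamma M^\top\preceq\Gamma.
\end{equation}
We use three lemmas, proved in Sections~\ref{sec:dim}--\ref{sec:khas}.

\begin{lemma}[Typical size of the Gramian]\label{lem:dim}
If $\Lambda=1$, then for all $k\ge1$ and $v\in\R^d$,
\[
\P\Big(v^\top\Sigma_kv\ge\min\Big\{\frac1{272d},\frac k{4\tau_T}\Big\}\,v^\top\Gamma v\Big)\ge\frac12.
\]
\end{lemma}

\begin{lemma}[Trace bound]\label{lem:trace}
If $\Lambda=1$ and $k\le T$, then $\E\tr(\Gamma\Sigma_k^{-1})\le d\tau_T/k+d\log^2(eT)$.
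\end{lemma}

\begin{lemma}[Second moment bound]\label{lem:khas}
Let $\Lambda\ge1$, $\|v\|=1$ and $\ell\ge1$. Put $\nu=p\,v^\top\Gamma_\ell v$ and
\[
\omega_{t,u}=\one\{s(t+1)=1\}\|\Phi(t,u)^\top v\|^2,\qquad Z=\sum_{1\le u\le t\le2\ell}\omega_{t,u}.
\]
Then $\E Z\ge\ell\nu$ and $\E Z^2\lesssim\ell^2\nu(1+\nu)$.
\end{lemma}

We first observe that, for any $a\ge0$,
\begin{equation}\label{eq:sample}
\P(v^\top\Sigma_kv\ge a)\ge\tfrac12\quad\Longrightarrow\quad\P(v^\top Qv\ge kpa/4)\ge\tfrac1{32}.
\end{equation}
Indeed, let $N$ count the $t\in(k,2k]$ with $s(t+1)=1$ and $v^\top\Sigma_tv\ge a$. Each such $\Sigma_t$ is independent of $s(t+1)$ and dominates a copy of $\Sigma_k$, so $\E N\ge kp/2$. Also $N$ is at most a binomial variable of mean $kp\ge1$, so $\E N^2\le2(kp)^2$. The Paley--Zygmund inequality gives \eqref{eq:sample}.

\textit{Case (a)} follows from Lemma~\ref{lem:dim} and \eqref{eq:sample}.

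\textit{Case (b).} Let $\|v\|=1$, $\ell=\min\{k,\tau_T\}$ and $J=\lfloor k/\ell\rfloor\ge k/(2\ell)$. In the sum $v^\top Qv=\sum_{1\le u\le t\le2k}\omega_{t,u}$, keep the pairs $(u,t)$ that lie in the same one of $J$ consecutive intervals of length $2\ell$. This bounds $v^\top Qv$ below by a sum of $J$ independent copies of $Z$.

If $J\nu\ge1$, Lemma~\ref{lem:khas} shows that the second moment of this sum is at most $C$ times its squared mean. By Paley--Zygmund, $v^\top Qv\ge k\nu/4$ with probability at least $c$. If $J\nu<1$, we apply \eqref{eq:sample} with $a=J\nu$, using $\Sigma_k\succeq I$. In both cases, with probability at least $c$,
\[
v^\top Qv\ge\tfrac14kp\,\min\{1,Jp\}\,v^\top\Gamma_\ell v.
\]
Since $G_{j+i\ell}\preceq\Lambda e^{-i\ell/\tau}G_j$, summing over $j<\ell$ and $0\le i<T/\ell$ gives $\Gamma\preceq\Lambda(1+\tau_T/\ell)\Gamma_\ell\preceq2\Lambda(\tau_T/\ell)\Gamma_\ell$. The claim follows because $\min\{1,Jp\}\,\ell/\tau_T\ge\frac12\min\{1,kp/\tau_T\}$.

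\textit{Case (c).} By Cauchy--Schwarz, $(v^\top Hv)^2\le(v^\top\Sigma_kv)(v^\top H\Sigma_k^{-1}Hv)$. The last factor has mean $v^\top Hv$. By Markov's inequality, $v^\top\Sigma_kv\ge v^\top Hv/2$ with probability at least $1/2$, and \eqref{eq:sample} applies. The other two assertions follow from $\Sigma_k\succeq I$ and Lemma~\ref{lem:trace}.

\subsection{Proof of Lemma \ref{lem:dim}}\label{sec:dim}
Write $|y|_\Gamma=(y^\top\Gamma y)^{1/2}$. We show that this norm changes slowly along the sequence $\Psi_j^\top v$.

\textit{Step 1: A single step.} We claim that for every $y$,
\begin{equation}\label{eq:step}
\E\big(|M^\top y|_\Gamma-|y|_\Gamma\big)^2\le16d\,\|y\|^2.
\end{equation}
Assume $\|y\|=1$ and set $h=|y|_\Gamma^2$. Compare the matrices $B=\Gamma+hI$ and $B'=M\Gamma M^\top+hI$. As $M$ is a contraction, each ordered eigenvalue of $M\Gamma M^\top$ is at most the corresponding eigenvalue of $\Gamma$. Therefore
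\[
\log\det B-\log\det B'\le\frac{\tr\Gamma-\tr(M\Gamma M^\top)}h.
\]
By \eqref{eq:lyap}, the right side has mean at most $d/h$, and $\E\tr(B^{-1}B')\le d$. With $\psi(x)=x-1-\log x$, we obtain
\[
\E\tr\psi(B^{-1/2}B'B^{-1/2})=\E\big[\tr(B^{-1}B')-d+\log\det B-\log\det B'\big]\le d/h.
\]
Let $x=|M^\top y|_\Gamma^2/h$. The number $\zeta=y^\top B'y/y^\top By=(x+1)/2$ lies between the extreme eigenvalues of $B^{-1/2}B'B^{-1/2}$. Since $\psi$ is convex and nonnegative, $\E\psi(\zeta)\le d/h$. Moreover $\psi(\zeta)\ge(\sqrt\zeta-1)^2$, and
\[
|\sqrt\zeta-1|=\frac{|x-1|}{2(\sqrt\zeta+1)}\ge\frac{|\sqrt x-1|}4.
\]
Hence $h\,\E(\sqrt x-1)^2\le16d$, which is \eqref{eq:step}.

\textit{Step 2: A drift bound.} Normalize $|v|_\Gamma=1$. Put $\rho_j=|\Psi_j^\top v|_\Gamma$ and $\omega_j=\|\Psi_j^\top v\|^2$, so that $v^\top\Sigma_kv$ has the law of $\sum_{j<k}\omega_j$. Let $\E_j$ denote expectation given $M_1,\dots,M_j$. By \eqref{eq:lyap}, $\rho_j^2-\omega_j\le\E_j\rho_{j+1}^2\le\rho_j^2$. Together with \eqref{eq:step}, this gives
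\[
2\rho_j\E_j(\rho_j-\rho_{j+1})=\E_j(\rho_{j+1}-\rho_j)^2+\rho_j^2-\E_j\rho_{j+1}^2\le17d\,\omega_j.
\]
So, on the event $\rho_j\ge1/2$,
\begin{equation}\label{eq:drift}
\E_j(1-\rho_{j+1})^2-(1-\rho_j)^2\le2\E_j(\rho_j-\rho_{j+1})\le34d\,\omega_j.
\end{equation}

\textit{Step 3: Stopping.} Let $N$ be the first $j\ge0$ such that $j=k$, or $\rho_j<1/2$, or $\omega_0+\dots+\omega_j>1/(272d)$. Summing \eqref{eq:drift} over $j<N$ gives $\E(1-\rho_N)^2\le1/8$. Hence $\rho_N\ge1/2$ with probability at least $1/2$. On this event there are two possibilities. If $N<k$, then $\sum_{j<k}\omega_j>1/(272d)$. If $N=k$, then $\omega_k\ge\rho_k^2/\|\Gamma\|\ge1/(4\tau_T)$. The $\omega_j$ are nonincreasing, so in this case $\sum_{j<k}\omega_j\ge k/(4\tau_T)$. \qed

\subsection{Proof of Lemma \ref{lem:trace}}
\textit{Step 1: Bounding the inverse.} We may take $\Sigma_k=\sum_{j<k}G_j$. Put $\Delta_j=G_{j-1}-G_j$ for $1\le j<k$, and $\Delta_k=G_{k-1}$. These matrices are positive semidefinite, with $\sum_j\Delta_j=I$ and $\sum_jj\Delta_j=\Sigma_k$. The block matrix
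\[
\sum_{j=1}^k\begin{pmatrix}j\Delta_j&\Delta_j\\\Delta_j&\Delta_j/j\end{pmatrix}
\]
is positive semidefinite. Taking its Schur complement and summing by parts gives
\begin{equation}\label{eq:inv}
\Sigma_k^{-1}\preceq\sum_{j=1}^k\frac{\Delta_j}j=\frac Ik+\sum_{j=1}^{k-1}\frac{I-G_j}{j(j+1)}.
\end{equation}

\textit{Step 2: An entropy inequality.} Let $(e_a)$ be an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_a\in[1,T]$. Fix $j$ and put $P_{ab}=\E\langle e_a,\Psi_je_b\rangle^2$. The column sums of $P$ are at most one. Its row sums are $1-\kappa_a$, where $\kappa_a=e_a^\top(I-\E G_j)e_a$. By \eqref{eq:lyap}, $\sum_bP_{ab}\lambda_b\ge\lambda_a-j$. Using $y\log y\ge y\log(ex)-x$, we get
\[
\sum_b\lambda_b\log\lambda_b\ge\sum_{a,b}P_{ab}\lambda_b\log\lambda_b\ge\sum_a(\lambda_a-j)\log(e\lambda_a)-\sum_a(1-\kappa_a)\lambda_a.
\]
After cancellation, this reads
\[
\E\tr\big(\Gamma(I-G_j)\big)=\sum_a\kappa_a\lambda_a\le jd\log(eT).
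\]
The lemma now follows from \eqref{eq:inv} and $\tr\Gamma\le d\tau_T$. \qed

\subsection{Proof of Lemma \ref{lem:khas}}\label{sec:khas}
We group the terms by the time $u$ at which the noise enters, and argue as in Khas'minskii's lemma for additive functionals. Let $N_u=\sum_{t=u}^{2\ell}\omega_{t,u}$, with $N_{2\ell+1}=0$. Its mean is $p\,v^\top\Gamma_{2\ell-u+1}v$. This is at most $2\Lambda\nu$ for all $u$, and at least $\nu$ for $u\le\ell$. In particular $\E Z\ge\ell\nu$.

Stability gives $\omega_{t,u}\le\Lambda$, and $\omega_{t',u}\le\Lambda\omega_{t',t+1}$ for $t'>t\ge u$. Therefore
\[
N_u^2\le\Lambda N_u+2\Lambda\sum_{t=u}^{2\ell}\omega_{t,u}N_{t+1}.
\]
The variable $N_{t+1}$ depends only on $s(t+2),s(t+3),\dots$, so it is independent of $\omega_{t,u}$. Thus $\E N_u^2\lesssim\nu(1+\nu)$. Minkowski's inequality for $Z=\sum_uN_u$ completes the proof. \qed

\section{Proof of Proposition \ref{prop:mom}}\label{sec:mom}
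We use a minmax median-of-means estimator in the manner of \citet{LM} and \citet{LL}. Its usual analysis needs independent blocks. We obtain them by conditioning on the states at the block endpoints, and we bound the bias that this conditioning creates.

For $0\le b\le m$, let $t_b=4kb$. For $b\ge1$, let $\I_b=\I\cap(t_{b-1},t_{b-1}+2k]$, and let $Q_b$ be the matrix $Q$ computed from the modes shifted by $t_{b-1}$. The $Q_b$ are independent copies of $Q$. Let $\G$ be the $\sigma$-field generated by all the modes and by $X_{t_1},\dots,X_{t_m}$.

Stack the noise of block $b$ as $e_b=(\varepsilon_{t_{b-1}+1},\dots,\varepsilon_{t_b})\in\R^{4kd}$. Given the modes, $X_{t_b}-\Phi(t_b,t_{b-1})X_{t_{b-1}}$ is a linear function of $e_b$ of rank $d$. Let $\Pi_b$ be the orthogonal projection onto its row space. Conditioning on $\G$ fixes the vectors $\Pi_be_b$. It leaves the vectors $(I-\Pi_b)e_b$ independent, with laws $N(0,I-\Pi_b)$. In particular, the blocks are independent given $\G$.

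For $j\le d$ and $v\in\R^d$, define
\[
\xi_{bj}=(\varepsilon_{t+1,j})_{t\in\I_b},\qquad x_b(v)=(\langle v,X_t\rangle)_{t\in\I_b}.
\]
The following lemma is proved in Section~\ref{sec:bridge}.

\begin{lemma}[Conditional moments]\label{lem:bridge}
There are $\G$-measurable variables $D_{bj}\ge1$ with $\sum_jD_{bj}\le2d+\|\Pi_be_b\|^2$ such that, for every $v$,
\[
v^\top Q_bv\lesssim\E[\|x_b(v)\|^2\mid\G],\qquad\E[\langle\xi_{bj},x_b(v)\rangle^2\mid\G]\lesssim D_{bj}\,\E[\|x_b(v)\|^2\mid\G].
\]
\end{lemma}

\textit{Step 1: Most blocks are good in every direction.} Let $\theta=c_0/10$. Given $\G$, the vector $x_b(v)$ is Gaussian. By Lemma~\ref{lem:bridge}, Lemma~\ref{lem:cw} and Markov's inequality, each of the inequalities
\begin{equation}\label{eq:good}
\|x_b(v)\|^2\ge c\,v^\top Q_bv,\qquad\langle\xi_{bj},x_b(v)\rangle^2\le CD_{bj}\|x_b(v)\|^2
\end{equation}
has conditional probability at least $1-\theta$, for suitable $c>0$ and $C\ge1$. Each says that a quadratic form in $v$ is nonnegative. We apply Lemma~\ref{lem:vc}, conditionally on $\G$, to these $d+1$ families of forms. We also apply it, unconditionally, to the forms $v^\top(Q_b-c_0kpH)v$.

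For large $C_1$, the following then hold with probability at least $1-\delta/2$, simultaneously for all $v$ and $j$. Each inequality in \eqref{eq:good} fails for at most $2\theta m$ blocks, and $v^\top Q_bv\ge c_0kp\,v^\top Hv$ for at least $9\theta m$ blocks. Put $\beta_j=\frac C{\theta m}\sum_bD_{bj}\ge1$. At most $\theta m$ blocks have $CD_{bj}>\beta_j$. So for all $v$ and $j$,
\begin{align}
\|x_b(v)\|^2&\ge c\,c_0\,kp\,v^\top Hv&&\text{for at least }7\theta m\text{ blocks},\label{eq:design}\\
\|x_b(v)\|^2-2\langle\xi_{bj},x_b(v)\rangle&\ge\tfrac12\|x_b(v)\|^2-2\beta_j&&\text{for all but at most }3\theta m\text{ blocks}.\label{eq:noise}
\end{align}
Also, $\sum_b\|\Pi_be_b\|^2$ is $\chi^2$ with $md$ degrees of freedom. With probability at least $1-\delta/2$ it is at most $2md$, and then $\sum_j\beta_j\lesssim d$.

\textit{Step 2: The estimator.} We estimate each row separately. For row $j$, let
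\[
\mathcal L_b(a)=\sum_{t\in\I_b}(X_{t+1,j}-\langle a,X_t\rangle)^2,\qquad a\in\R^d.
\]
Let $F(a)$ be the supremum over $a'\in\R^d$ of the $(\lfloor3\theta m\rfloor+1)$-th largest of the $m$ numbers $\mathcal L_b(a)-\mathcal L_b(a')$. Note that $F\ge0$. Row $j$ of $\widehat A$ is any $\widehat a$ with $F(\widehat a)\le\inf F+1$. The problem is semialgebraic, so this choice can be made measurably.

\textit{Step 3: The error.} Let $a^*$ be row $j$ of $A_1$. The left side of \eqref{eq:noise} equals $\mathcal L_b(a^*+v)-\mathcal L_b(a^*)$. Hence $F(a^*)\le2\beta_j$ and $F(\widehat a)\le2\beta_j+1$. Taking $a'=a^*$ shows that $\mathcal L_b(\widehat a)-\mathcal L_b(a^*)\le2\beta_j+1$ for all but at most $3\theta m$ blocks. Some block satisfies this inequality together with \eqref{eq:design} and \eqref{eq:noise}, for $v=\widehat a-a^*$. In that block,
\[
c\,c_0\,kp\,v^\top Hv\le\|x_b(v)\|^2\le8\beta_j+2.
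\]
Summing over the rows gives $\|(\widehat A-A_1)H^{1/2}\|_F^2\lesssim d/(kp)\lesssim dm/\mu$. \qed

\subsection{Proof of Lemma \ref{lem:bridge}}\label{sec:bridge}
We drop the index $b$ and write $\Pi^\perp=I-\Pi$. Given the modes, $\xi_j=\mathsf J_je$ and $x=x(v)=x^0+\mathsf Ke$, where $x^0$ is the contribution of the state at the start of the block. The matrices $\mathsf J_1,\dots,\mathsf J_d$ select disjoint sets of coordinates, and $\|\mathsf K\|_F^2=v^\top Qv$. Since $X_t$ does not involve $\varepsilon_{t+1}$, we have $\tr(\mathsf K\mathsf J_j^\top)=0$. Define
\[
D_j=1+\|\mathsf J_j\Pi e\|^2+\|\mathsf J_j\Pi\|_F^2.
\]
As $\Pi$ has rank $d$, these sum to at most $2d+\|\Pi e\|^2$. Put $\bar x=\E[x\mid\G]$ and $\varsigma^2=\E[\|x\|^2\mid\G]=\|\bar x\|^2+\|\mathsf K\Pi^\perp\|_F^2$.

\textit{Step 1: Conditioning preserves the variance up to a constant.} The initial state of the block does not affect conditional covariances, so consider the first block. Fix $1\le t\le2k$ and let $\Phi=\Phi(4k,t)$. Given the modes, $X_{4k}$ equals $\Phi X_t$ plus independent Gaussian noise with covariance
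\[
\Sigma'=\sum_{u=t+1}^{4k}\Phi(4k,u)\Phi(4k,u)^\top\succeq\frac{2k}\Lambda\Phi\Phi^\top.
\]
Since $\Sigma_t\preceq2k\Lambda I$, we get $\Phi^\top(\Sigma')^{-1}\Phi\preceq\frac\Lambda{2k}I\preceq\Lambda^2\Sigma_t^{-1}$. Therefore
\[
\operatorname{Cov}(X_t\mid\G)=\big(\Sigma_t^{-1}+\Phi^\top(\Sigma')^{-1}\Phi\big)^{-1}\succeq\frac{\Sigma_t}{1+\Lambda^2}.
\]
Summing over $t\in\I_b$ gives $\|\mathsf K\|_F^2\le(1+\Lambda^2)\varsigma^2$, which is the first claim.

\textit{Step 2: The cross term.} With $\mathsf B=\Pi^\perp\mathsf J_j^\top\mathsf K\Pi^\perp$, we have
\[
\langle\xi_j,x\rangle=\langle\mathsf J_j\Pi e,x\rangle+\langle\mathsf J_j\Pi^\perp e,\bar x\rangle+e^\top\mathsf Be.
\]
The conditional second moments of the three terms are at most $\|\mathsf J_j\Pi e\|^2\varsigma^2$, $\|\bar x\|^2$ and $(\tr\mathsf B)^2+2\|\mathsf B\|_F^2$, respectively. Here $\|\mathsf B\|_F\le\varsigma$. Finally, $\tr(\mathsf K\mathsf J_j^\top)=0$ and Step 1 give
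\[
|\tr\mathsf B|=|\tr(\mathsf K\Pi\mathsf J_j^\top)|\le\|\mathsf K\|_F\|\mathsf J_j\Pi\|_F\lesssim\varsigma\,\|\mathsf J_j\Pi\|_F.
\]
This proves the second claim. \qed

\section{Proof of Proposition \ref{prop:erm}}\label{sec:erm}
We follow \citet{SMTJR}, with the blocks of Section~\ref{sec:mom}. Let $V=\sum_{t\in\I}X_tX_t^\top$ and $\Xi=\sum_{t\in\I}X_t\varepsilon_{t+1}^\top$.

\textit{Step 1: A lower bound on $V$.} Fix $v$. Condition on the past up to time $t_{b-1}$ and on the modes of block $b$. Each entry of $x_b(v)$ is then a constant plus a linear form in the noise, so its $L^4$ norm is at most $C$ times its $L^2$ norm. By Minkowski's inequality, the second moment of $\|x_b(v)\|^2$ is at most $C$ times its squared mean. That mean is at least $v^\top Q_bv$. Paley--Zygmund and \eqref{eq:sb} show that, given the past up to $t_{b-1}$, we have $\|x_b(v)\|^2\ge c\,kp\,v^\top Hv$ with probability at least $c$. A Chernoff bound gives
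\[
\P(v^\top Vv<c\mu\,v^\top Hv)\le e^{-cm}.
\]
By \eqref{eq:risk}, $H\succeq I/(2T)$ and Markov's inequality, the matrix $\mu^{-1}H^{-1/2}VH^{-1/2}$ has norm at most $\kappa=8\Lambda dT^2/\delta$ with probability at least $1-\delta/4$. Take a net of the unit sphere whose mesh is a small multiple of $\kappa^{-1/2}$. It has at most $e^{CdL}$ points. For large $C_1$, a union bound over this net shows that, with probability at least $1-\delta/2$,
\[
V_0:=c\mu H\preceq V\preceq\kappa\mu H.
\]

\textit{Step 2: The noise term.} On this event, $V+V_0\preceq2V$ and $\log\det(V+V_0)-\log\det V_0\lesssim dL$. Apply Lemma~\ref{lem:sn} to $\Xi u$, for $u$ in a $1/2$-net of the unit sphere with at most $5^d$ points. Outside a further event of probability $\delta/2$, we get $\|V^{-1/2}\Xi\|^2\lesssim dL$.

\textit{Step 3: The error.} For an ERM, $\Delta=\widehat A-A_1$ satisfies $\|\Delta V^{1/2}\|_F^2\le2\tr(\Delta\Xi)$. Hence
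\[
c\mu\|\Delta H^{1/2}\|_F^2\le\|\Delta V^{1/2}\|_F^2\le4\|V^{-1/2}\Xi\|_F^2\lesssim d^2L.
\]
For ordinary least squares, $\Delta=\Xi^\top V^{-1}$. By \eqref{eq:risk},
\[
R(\widehat A)\le\|V^{-1/2}\Xi\|^2\tr(\Gamma V^{-1})\lesssim\frac{dL}\mu\tr(\Gamma H^{-1}).
\]
This completes the proof. \qed

\appendix
\section{Probabilistic tools}
The first lemma is the case of degree two of the inequality of \citet{CW}.

\begin{lemma}\label{lem:cw}
There is an absolute constant $C$ such that every Gaussian vector $x$, centered or not, satisfies $\P(\|x\|^2<\epsilon\,\E\|x\|^2)\le C\sqrt\epsilon$ for all $\epsilon>0$.
\end{lemma}

The second is the Vapnik--Chervonenkis inequality for quadratic forms.

\begin{lemma}\label{lem:vc}
Let $P_1,\dots,P_m$ be independent random quadratic forms on $\R^d$, and let $\theta,\delta\in(0,1)$. There is $C_\theta$ such that, if $m\ge C_\theta(d+\log(1/\delta))$, then with probability at least $1-\delta$,
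\[
\#\{b:P_b(v)\ge0\}\ge\sum_{b=1}^m\P(P_b(v)\ge0)-\theta m\qquad\text{for all }v\in\R^d.
\]
\end{lemma}
\begin{proof}
For $m\ge d$, any $m$ quadratic polynomials on $\R^d$ take at most $(Cm/d)^d$ sign patterns in $\{-,0,+\}^m$ \citep{Warren,PR}. By symmetrization and the maximal inequality for Rademacher sums, the largest deviation of the count from its mean has expectation at most $C\sqrt{md\log(Cm/d)}$. By the bounded differences inequality, it exceeds its expectation by more than $\sqrt{m\log(1/\delta)}$ with probability at most $\delta$.
\end{proof}

\begin{lemma}[{\citealp[Theorem~1]{APS}}]\label{lem:sn}
Let $z_t\in\R^d$ be adapted to a filtration $(\mathcal H_t)$. Let $\eta_{t+1}$ be $\mathcal H_{t+1}$-measurable, with $\E[e^{\lambda\eta_{t+1}}\mid\mathcal H_t]\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\R$. Let $V_0\succ0$ be deterministic and $V=\sum_{t<T}z_tz_t^\top$. With probability at least $1-\delta$,
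\[
\Big\|(V+V_0)^{-1/2}\sum_{t<T}z_t\eta_{t+1}\Big\|^2\le\sigma^2\log\frac{\det(V+V_0)}{\delta^2\det V_0}.
\]
\end{lemma}
In Section~\ref{sec:erm} we take $z_t=\one\{t\in\I\}X_t$ and include all the modes in $\mathcal H_0$.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Carbery and Wright(2001)]{CW}
A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8:233--248, 2001.

\bibitem[Lecu\'e and Lerasle(2020)]{LL}
G.~Lecu\'e and M.~Lerasle. Robust machine learning by median-of-means: theory and practice. \emph{Annals of Statistics}, 48:906--931, 2020.

\bibitem[Lugosi and Mendelson(2020)]{LM}
G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{Journal of the European Mathematical Society}, 22:925--965, 2020.

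\bibitem[Mourtada(2022)]{Mourtada}
J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics}, 50:2157--2178, 2022.

\bibitem[Pollack and Roy(1993)]{PR}
R.~Pollack and M.-F.~Roy. On the number of cells defined by a set of polynomials. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 316:573--577, 1993.

\bibitem[Sattar et~al.(2021)]{Sattar}
Y.~Sattar, Z.~Du, D.~Ataee Tarzanagh, L.~Balzano, N.~Ozay and S.~Oymak. Identification and adaptive control of Markov jump systems: sample complexity and regret bounds. arXiv:2111.07018, 2021.

\bibitem[Shi et~al.(2022)]{Shi}
S.~Shi, O.~Mazhar and B.~De~Schutter. Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching. arXiv:2203.09862, 2022.

\bibitem[Simchowitz et~al.(2018)]{SMTJR}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I.~Jordan and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}, 439--473, 2018.

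\bibitem[Tu et~al.(2022)]{TFS}
S.~Tu, R.~Frostig and M.~Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.

\bibitem[Wang and Tyagi(2026)]{WT}
S.~G.~W.~Wang and H.~Tyagi. Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502, 2026.

\bibitem[Warren(1968)]{Warren}
H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\bibitem[Ziemann and Tu(2022)]{ZT}
I.~Ziemann and S.~Tu. Learning with little mixing. \emph{Advances in Neural Information Processing Systems}, 2022.
\end{thebibliography}

\end{document}
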